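\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[text={6in,9in},centering]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\bf \LARGE The Optimality of Synchronization:\\[1mm] Fundamental Limits on Protecting\\[1mm] Neural Learning from Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
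\end{center}

\begin{abstract}
Synchronizing redundant copies of a noisy nonlinear learner and averaging their states is known to reduce error. We ask whether anything else could do the job more cheaply. Given $n$ copies of a $d$-dimensional system, we allow any coupling and any readout, including nonlinear, adaptive, centralized and noise-free ones. We determine, up to constant factors, the least coupling energy needed to recover the noise-free trajectory to accuracy $\eps$. Extra copies reduce this energy in inverse proportion when $d=1$, and logarithmically when $d=2$. When $d\geq 3$ they do not change its order at all, until there are so many that coupling is unnecessary. For dynamics with curvature at most $M$ and total noise variance $\nu$, diffusive all-to-all coupling followed by plain averaging needs energy $\frac{3\sqrt3}{16}M\nu^3\eps^{-3}$ to leading order. We prove that, short of that threshold, no mechanism can save more than a fraction $O(d^{-2/3})$ of this amount. In high dimension, synchronizing and averaging is therefore optimal among all mechanisms, including the constant.
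\end{abstract}

\section{Introduction}
A nervous system that learns with noisy circuits can spend resources on two remedies. It can keep more copies of a circuit, and it can make the copies interact. \citet{BS} studied both for a saturating gradient dynamics. They argued that nonlinear trajectories can be averaged usefully once coupling has made their fluctuations small, and they bounded these fluctuations through the spectrum of the network Laplacian. \citet{TSP} had shown, for general dynamics of bounded curvature, that the center of mass of such a network feels the noise through two terms, one of order $n^{-1/2}$ and one proportional to the mean square spread of the copies. Both papers take this as evidence that synchronization has a function in the brain.

These results show that synchronization is sufficient. An organism pays for its connections, however, and has many other options. It could use inhibitory or nonlinear coupling, change the coupling in response to what it observes, or let the copies disperse and decode them in a better way than by averaging. To explain synchronization by its function, one would like to know that none of these is cheaper. That requires a lower bound which holds for all of them at once.

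We are not aware of such a bound. Later work analyzes given architectures in more detail, by linearization \citep{MKK,KKM}, for mean-field oscillators \citep{LP}, and for coupled stochastic gradient learners \citep{Boffi}. \citet{RDW} optimize the weights of a linear network under a cost constraint. Fault tolerance in the tradition of \citet{vN}, including its recent analog forms \citep{Zlokapa}, builds a new circuit around a known computation, whereas the dynamics of a learner are set by data that its wiring cannot anticipate. Closest in spirit are the limits of \citet{LVP} on arbitrary feedback in molecular networks. They concern a different task, holding one variable steady through a noisy channel.

In this paper we solve the optimization over all mechanisms. We find the complete tradeoff between redundancy and coupling, and show that its form depends on the dimension $d$ of the learned parameter. For dynamics of bounded curvature, synchronizing and averaging has the optimal order of cost exactly when $d\geq3$, and its efficiency relative to the best mechanism tends to one as $d$ grows. In the scalar case treated by \citet{BS} it is not optimal.

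The proofs view a network as an experiment which must sample its own vector field near the noise-free trajectory. From statistics we borrow two-point bounds and local polynomial regression \citep{Stone,Tsy}, hardest subfamilies \citep{DL}, and the van Trees inequality \citep{GL} with an eigenfunction prior \citep{Bickel}. From probability we borrow the entropy cost of a drift \citep{BD}, the lemma of \citet{Kh}, and the supersolution behind Hardy's inequality. The new step is to use the second group of tools to put a price on the samples which the first group requires.

Section~\ref{sec:setup} defines the model and the design problem. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their meaning and limitations. Section~\ref{sec:numbers} evaluates the efficiency bound. All proofs are collected in Section~\ref{sec:proofs}.

\section{Protection from Noise as a Stochastic Design Problem}\label{sec:setup}

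\subsection{Problem Setup}
We take the time available for learning as the unit of time. The ideal learner is
\[
\dot x^f_t=f(t,x^f_t),\qquad x^f_0=0\in\bbR^d,\qquad 0\leq t\leq1 .
\]
The vector field encodes the data, and it may depend on $t$ because data may arrive during learning. Fix $K,M>0$ and an integer $s\geq2$. We assume that $f$ and its $x$-derivatives $Df,\dots,D^{s-1}f$ are jointly continuous, and that for all $t$
\begin{equation}\label{eq:class}
|f(t,0)|\leq K,\qquad f(t,\cdot)\text{ is $K$-Lipschitz},\qquad D^kf(t,\cdot)\text{ is $M$-Lipschitz for }1\leq k<s.
\end{equation}
Norms are Euclidean norms and the operator norms they induce. The case $s=2$ is a bound on curvature, as in \citet{TSP}. Let $\cF$ be the set of such $f$ which are also non-expanding:
\begin{equation}\label{eq:mono}
\scal{f(t,x)-f(t,y)}{x-y}\leq0 .
\end{equation}
Gradient descent on a convex loss satisfies \eqref{eq:mono}, and so does the scalar saturated dynamics $f=-\tanh(\nabla E)$ of \citet{BS}. Note that \eqref{eq:class} gives $|x^f_t|\leq e^K$ and $|\dot x^f_t|\leq Ke^K$.

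The organism has $n$ noisy copies of the learner, which we call units:
\begin{equation}\label{eq:sys}
dX_i=f(t,X_i)\,dt+u_i\,dt+\sigma\,dB_i,\qquad i=1,\dots,n .
\end{equation}
The $B_i$ are independent standard Wiener processes in $\bbR^d$, and $u_i$ is the input received by unit $i$. The noise level $\sigma>0$ is fixed and need not be small. We write $\nu=d\sigma^2$.

\subsection{Mechanisms and Their Cost}
\begin{definition}[Mechanism]
A mechanism specifies, without reference to $f$, initial states $X_i(0)$, inputs $u_i(t)$ which are progressively measurable functionals of the past of all the units, and an output $Z$ which is a functional of all the trajectories. Each may also depend on an independent random seed. For every $f\in\cF$, Equation~\eqref{eq:sys} must have a weak solution which is unique in law. The error and the energy of the mechanism are
\[
\sup_{f\in\cF}\bigl(\bbE_f|Z-x^f_1|^2\bigr)^{1/2}\qquad\text{and}\qquad
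\cE=\sup_{f\in\cF}\cE(f),\quad \cE(f)=\bbE_f\sum_{i=1}^n\int_0^1|u_i|^2dt .
\]
We denote by $\cE^*(n,\eps)$ the infimum of $\cE$ over all mechanisms with $n$ units and error at most $\eps$.
\end{definition}
Surplus units can be ignored, so $\cE^*$ is nonincreasing in $n$. Observation, memory and computation are free and exact in this definition. A lower bound on $\cE^*$ therefore applies in particular to networks in which they are not.

The basic example is the \emph{diffusive network}. Given symmetric weights $W_{ij}\geq0$ on a connected graph with Laplacian $L$, it uses
\[
X_i(0)=0,\qquad u_i=\sum_jW_{ij}(X_j-X_i),\qquad Z=\Xb(1),\quad \Xb=\frac1n\sum_iX_i .
\]
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest non-zero eigenvalues of $L$. They coincide for uniform all-to-all coupling.

There are two reasons for measuring cost by $\cE$. In a diffusive network with $f=0$, the steady-state value of $\bbE\sum_i|u_i|^2$ is $\frac\nu2\sum_{i\neq j}W_{ij}$, so energy extends the notion of total synaptic weight. Also, by Girsanov's theorem, $\cE(f)/2\sigma^2$ is the relative entropy of the coupled dynamics with respect to the uncoupled dynamics, a standard cost of control \citep{Todorov}.

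\subsection{Role of Dimension}
The following heuristic may help in reading the results. The field $f$ can be changed by about $\eps$ inside a ball of radius $h=\eps^{1/s}$ around $x^f_t$ and left alone outside. Only units in this ball feel the change, and about $\eps^{-2}$ of them are needed to detect it. Chance supplies about $nh^d$. The others have to be held there against diffusion.

In one or two dimensions Brownian motion is recurrent, so a weak force on a large cloud can keep the ball populated. In three or more dimensions a unit which leaves is unlikely to return unaided. The force must then act at the scale $h$ itself, at a cost of order $h^{-2}$ for each unit held, however large the surrounding cloud may be.

\section{Controlling Error at Least Cost}\label{sec:results}
Throughout, $c$ and $C$ denote positive constants which depend only on $d,s,\sigma,K,M$ and on any further parameters declared fixed. We write $a\asymp b$ for $cb\leq a\leq Cb$.

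\subsection{Optimality of Synchronization}
Let $j$ be the first positive zero of the Bessel function $J_{d/2-1}$, so that $j^2$ is the lowest Dirichlet eigenvalue of the unit ball in $\bbR^d$. Define
\[
\cE_{\rm sync}(\eps)=\frac{3\sqrt3}{16}\,\frac{M\nu^3}{\eps^3},\qquad
\gamma_d=\frac{(d-2)^2}{2dj}.
\]
Since $j=d/2+O(d^{1/3})$, we have $\gamma_d=1-O(d^{-2/3})$. Our main result is the following.

\begin{theorem}[Synchronizing and averaging is optimal]\label{thm:sharp}
Let $s=2$ and let $\eps\to0$.

\noindent(a) In any dimension, there are choices
\[
n=(1+o(1))\frac{3\nu}{2\eps^2},\qquad \lambda_-=(1+o(1))\frac{\sqrt3M\nu}{4\eps}
\]
for which every diffusive network has error at most $\eps$ and energy at most $(1+o(1))\frac{\lambda_+}{\lambda_-}\cE_{\rm sync}(\eps)$.

\noindent(b) If $d\geq3$ and $2\nu\eps^{-2}\leq n=o(\eps^{-2-d/2})$, then
\[
(\gamma_d-o(1))\,\cE_{\rm sync}(\eps)\;\leq\;\cE^*(n,\eps)\;\leq\;(1+o(1))\,\cE_{\rm sync}(\eps).
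\]
\end{theorem}
Part (a) sharpens the estimate of \citet{TSP}. The substance of the Theorem is the lower bound in (b). The upper restriction on $n$ disappears if units have any fixed price $p>0$: since $2+d/2>3$, the same two bounds hold for $\min_n\,[pn+\cE^*(n,\eps)]$.

\subsection{The Tradeoff with Redundancy}
The next result covers every dimension and every degree of smoothness. Put
\[
\omega_1(r)=r,\qquad \omega_2(r)=\log(2+r),\qquad \omega_d(r)=1\quad(d\geq3).
\]
\begin{theorem}[What redundancy can buy]\label{thm:trade}
There are $c,C$ such that for all $\eps\leq c$:
\begin{enumerate}
\item[(i)] if $n<c\eps^{-2}$, no mechanism has error at most $\eps$;
\item[(ii)] if $C\eps^{-2}\leq n\leq c\eps^{-2-d/s}$, then
\[
\cE^*(n,\eps)\asymp\frac{\eps^{-2-2/s}}{\omega_d(n\eps^2)};
\]
\item[(iii)] if $n\geq C\eps^{-2-d/s}$, then $\cE^*(n,\eps)=0$.
\end{enumerate}
The same statements hold if \eqref{eq:mono} is dropped from the definition of $\cF$.
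\end{theorem}
The last sentence admits oscillating, multistable and chaotic units. The threshold in (iii) is the usual sample size for nonparametric regression. Minimizing over $n$ gives the total cost.

\begin{corollary}\label{cor:total}
For $\eps\leq c$,
\[
\min_n\,[\,n+\cE^*(n,\eps)\,]\asymp
\begin{cases}
\eps^{-2-1/s}, & d=1,\\
\eps^{-2-2/s}/\log(1/\eps), & d=2,\\
\eps^{-2-2/s}, & d\geq3.
\end{cases}
\]
\end{corollary}

One might suspect that these costs arise only for a few contrived vector fields. They do not. Say that $f$ has \emph{margin} $\delta\in(0,1]$ if $f+g\in\cF$ for every $g$ which vanishes when $|x-x^f_t|\geq\delta$ and whose $x$-derivatives of orders $0,\dots,s$ are continuous and bounded by $\delta$. The field $-Kx/2$ has a positive margin. So does the saturated learner of \citet{BS} when $K$ and $M$ are large enough. Let
\[
N_h(t)=\#\{i:|X_i(t)-x^f_t|\leq h\}.
\]
\begin{theorem}[Accuracy forces a tight assembly]\label{thm:force}
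Fix $\delta$. Suppose that a mechanism with error at most $\eps\leq c$ is run on any $f$ with margin $\delta$. Then, with $h=C\eps^{1/s}$,
\[
\bbE_f\int_{1/2}^1N_h(t)\,dt\geq c\eps^{-2}.
\]
If moreover $n\leq c\eps^{-2-d/s}$, then $\cE(f)\geq c\eps^{-2-2/s}/\omega_d(n\eps^2)$.
\end{theorem}

Finally, the savings available in low dimension or for smoother dynamics are out of reach of diffusive networks with a plain average as output. In fact they are out of reach of all couplings whose inputs sum to zero.
\begin{theorem}[The cost of plain averaging]\label{thm:avg}
For any $d$ and $s$, a mechanism with $\sum_iu_i=0$, output $\Xb(1)$ and error at most $\eps\leq c$ has $n\geq\nu\eps^{-2}$ and $\cE\geq cn/\eps$.
\end{theorem}
For $s=2$, diffusive networks thus attain the order of Corollary~\ref{cor:total} if and only if $d\geq3$.

\section{Discussion}\label{sec:discussion}

\subsection{The Function of Synchronization}
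Theorem~\ref{thm:sharp} gives a precise sense in which synchronization is the right response to noise. A diffusive network is linear and memoryless, and it reads out a plain average. Yet when many parameters are learned at once, a controller with perfect observations and unlimited computing power can save only a vanishing fraction of its energy.

The Theorem also prescribes a balance between the two resources. In the optimal all-to-all network, two thirds of the worst-case squared error comes from the finite number of units and one third from imperfect synchrony. The coupling grows with the population as $\lambda_-\sim M\sqrt{\nu n/8}$. Halving the error takes four times as many units and eight times the energy.

Dense wiring is not needed. By \citet{Fr}, random $k$-regular graphs satisfy $\lambda_+/\lambda_-\leq(k+2\sqrt{k-1})/(k-2\sqrt{k-1})+o(1)$ with high probability. A large fixed degree therefore loses little.

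The scalar case is different. For $d=1$ and $s=2$, the optimal total cost is of order $\eps^{-5/2}$ and is attained with no coupling at all, while synchronizing and averaging costs $\eps^{-3}$. The economic argument for synchronization is a multidimensional one.

\subsection{Limitations and Open Questions}
Our results concern a finite learning period, not a steady state. The constant in Theorem~\ref{thm:sharp} is identified in the limit $\eps\to0$ followed by $d\to\infty$, and for fixed $d$ a factor $\gamma_d$ separates the bounds. The mechanisms constructed for Theorem~\ref{thm:trade} use noise-free auxiliary variables. We do not know whether the savings in dimensions one and two can be obtained by a network made entirely of noisy units. We have also assumed independent additive noise, and have charged only for units and for the inputs they receive.

\section{Numerical Values}\label{sec:numbers}
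Table~\ref{tab:eff} lists the guaranteed efficiency of the all-to-all network. The entries are evaluations of the formula for $\gamma_d$, rounded down. No simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
$d$ & 3 & 10 & 100 & 1000 & 10000\\ \hline\hline
$\gamma_d$ & 0.05 & 0.42 & 0.85 & 0.96 & 0.99
\end{tabular}
\caption{{\em Lower bound on $\cE^*/\cE_{\rm sync}$ as $\eps\to0$.}}
\label{tab:eff}
\end{table}

\section{Proofs}\label{sec:proofs}
We start with two Lemmas which hold for any $f$ satisfying \eqref{eq:class}. Let $\xi$ denote a free unit, $d\xi=f(t,\xi)dt+\sigma dB$, and write $\bbE_{t,x}$ when $\xi_t=x$.

\begin{lemma}\label{lem:occ}
Let $U(t,x)\geq0$ be bounded and measurable, and let $\Gamma=\sup_{t,x}\bbE_{t,x}\exp\int_t^1U(\tau,\xi_\tau)d\tau$. For any initial states and any adapted inputs in \eqref{eq:sys},
\[
\bbE\sum_i\int_0^1U(t,X_i)\,dt\leq\frac1{2\sigma^2}\bbE\sum_i\int_0^1|u_i|^2dt
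+n\min\Bigl\{\log\Gamma,\ \Gamma\sup_x\bbE_{0,x}\int_0^1U(t,\xi_t)\,dt\Bigr\}.
\]
\end{lemma}
\begin{proof}
The law of the pair $(X_i(0),B_i+\sigma^{-1}\int_0^\cdot u_i)$ has relative entropy at most $\frac1{2\sigma^2}\bbE\int|u_i|^2$ with respect to the law of $(X_i(0),B_i)$. This follows from Girsanov's theorem when $\int|u_i|^2$ is bounded, and in general by stopping and lower semicontinuity. The path $X_i$ is the same function of the first pair as $\xi$ is of the second. The entropy inequality $\bbE_PF\leq H(P|Q)+\log\bbE_Qe^F$ then gives
\[
\bbE\int_0^1U(t,X_i)\,dt\leq\frac1{2\sigma^2}\bbE\int_0^1|u_i|^2dt+\sup_x\log\bbE_{0,x}e^{\int_0^1U}.
\]
The last term is at most $\log\Gamma$. For the other bound, write $e^{\int_0^1U}=1+\int_0^1U(t,\xi_t)e^{\int_t^1U}dt$ and use the Markov property and $\log(1+x)\leq x$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:ball}
There is $C_0$ such that $\bbP_{t,x}(|\xi_{t+\tau}-y|\leq h)\leq C_0h^d\tau^{-d/2}$ for all $x,y,h$ and $0\leq t<t+\tau\leq1$.
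\end{lemma}
\begin{proof}
By the Markov property we may assume $\tau\leq1/(3K)$. Over such an interval, the propagator of a linear system $\dot\Delta=A(\cdot)\Delta$ with $\nor A\leq K$ is within $e^{1/3}-1<\frac12$ of the identity. Split the noise on $[t,t+\tau]$ into its Gaussian increment and an independent bridge, and fix the bridge. Changing the increment by a vector $b$ changes $\xi$ by a solution of $\dot\Delta=A\Delta+\sigma b/\tau$, $\Delta(t)=0$. Hence $\xi_{t+\tau}$ moves by at least $\sigma|b|/2$. The increments which lead into a given ball of radius $h$ thus form a set of diameter at most $4h/\sigma$, and their density is at most $(2\pi\tau)^{-d/2}$.
\end{proof}

\subsection{Diffusive Networks: Proof of Theorem~\ref{thm:sharp}(a)}
As in \citet{BS}, let $P$ subtract the population mean and put $\Xt=PX$. A bar denotes a population mean, and $\nor y^2=\frac1n\sum_i|y_i|^2$. Let $[\,\cdot\,]_p$ be the supremum over $t$ of the $L^p(\bbP)$ norm. We suppress the argument $t$ of $f$, assume $\lambda_-\geq\max(1,2K)$, and set $\delta=\lambda_-^{-1}+n^{-1/2}$.

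\noindent{\bf Fluctuations:}
Let $dY=-LYdt+\sigma PdB$ with $Y(0)=0$. This process is independent of $\overline B$. In an eigenbasis of $L$ it has $k=d(n-1)$ independent centered Gaussian coordinates, each of variance at most $\sigma^2/2\lambda_-$. Since $k(k+2)\leq d^2n^2$,
\begin{equation}\label{eq:Y}
\bbE\nor Y^4\leq(\nu/2\lambda_-)^2,\qquad [Y]_8\leq C\lambda_-^{-1/2}.
\end{equation}
We have $\frac d{dt}(\Xt-Y)=-L(\Xt-Y)+Pf(X)$ and $\nor{Pf(X)}\leq K\nor\Xt$. Therefore $[\Xt-Y]_8\leq(K/\lambda_-)[\Xt]_8$, and so
\begin{equation}\label{eq:fluct}
[\Xt]_8\leq C\lambda_-^{-1/2},\qquad[\Xt-Y]_8\leq C\lambda_-^{-3/2}.
\end{equation}
Let $\Delta=\Xb-x^f$. Taylor's formula gives $|\overline{f(X)}-f(\Xb)|\leq\frac M2\nor\Xt^2$, so by Gronwall's inequality
\begin{equation}\label{eq:crude}
\sup_t|\Delta|\leq e^K\Bigl(\frac M2\int_0^1\nor\Xt^2dt+\sigma\sup_t|\overline B|\Bigr),\qquad
\bigl(\bbE\sup_t|\Delta|^4\bigr)^{1/4}\leq C\delta .
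\end{equation}
So far \eqref{eq:mono} has not been used.

\noindent{\bf Error:}
Write $X_i=(x^f+Y_i)+\Delta+(\Xt_i-Y_i)$ and expand $f$ about the first term. With $A=Df(x^f)$ and $\zeta=\overline{f(x^f+Y)}-f(x^f)$,
\[
d\Delta=(A\Delta+\zeta+\varrho)\,dt+\sigma\,d\overline B,\qquad
|\varrho|\leq M|\Delta|\bigl(|\Delta|+\nor Y\bigr)+K\nor{\Xt-Y}.
\]
Here $[\varrho]_2\leq C\delta^{3/2}$. Since $\overline Y=0$, we also have $|\zeta|\leq\frac M2\nor Y^2$, and \eqref{eq:Y} gives $[\zeta]_2\leq M\nu/4\lambda_-$. The propagator of $A$ is deterministic, and by \eqref{eq:mono} it has norm at most one. The contributions of $\zeta$ and $\overline B$ to $\Delta(1)$ are independent, and the second is centered. Hence
\begin{equation}\label{eq:err}
\bigl(\bbE|\Delta(1)|^2\bigr)^{1/2}\leq\Bigl(\frac{M^2\nu^2}{16\lambda_-^2}+\frac\nu n\Bigr)^{1/2}+C\delta^{3/2}.
\end{equation}

\noindent{\bf Energy:}
By \eqref{eq:mono}, $\sum_i\scal{\Xt_i}{f(X_i)}=\sum_i\scal{\Xt_i}{f(X_i)-f(\Xb)}\leq0$. Ito's formula for $\sum_i|\Xt_i|^2$ therefore gives $2\,\bbE\int_0^1\scal X{LX}dt\leq n\nu$. Since $\sum_i|u_i|^2\leq\lambda_+\scal X{LX}$, we obtain $\cE\leq\lambda_+n\nu/2$.

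Take $n=\lceil(1+\eps^{1/4})3\nu/2\eps^2\rceil$ and $\lambda_-=(1+\eps^{1/4})\sqrt3M\nu/4\eps$. For small $\eps$ the right side of \eqref{eq:err} is at most $\eps$, and $\lambda_-n\nu/2=(1+o(1))\cE_{\rm sync}(\eps)$. This proves (a). The all-to-all network gives the upper bound in (b).

\subsection{Arbitrary Mechanisms: Proof of Theorem~\ref{thm:sharp}(b)}
Fix $\eta\in(0,\frac14)$ and a smooth $\chi:[0,1]\to[0,1]$ which vanishes on $[0,\eta]$ and has $\bar\chi=\int\chi\geq1-2\eta$. Consider any mechanism with error at most $\eps$ and energy $\cE$.

\noindent{\bf A family of learners:}
Put $a=2\sqrt3\,j\eps/d$, $\ell=\sqrt{a/M}$ and $\beta=a/\ell$. Define
\[
\phi(x)=\begin{cases}1-|x|^2/2\ell^2,&|x|\leq\ell,\\ \frac12(2-|x|/\ell)^2,&\ell\leq|x|\leq2\ell,\\0,&|x|\geq2\ell,\end{cases}
\qquad f_\theta(t,x)=-\beta x+\chi(t)\phi(x)\theta,
\]
for $\theta\in\bbR^d$ with $|\theta|\leq a$. The function $\phi$ is $C^1$ and radially nonincreasing, and $|\nabla\phi|\leq1/\ell$. The radial and tangential eigenvalues of its Hessian have modulus at most $\ell^{-2}$. Thus $f_\theta$ is non-expanding and $2\beta$-Lipschitz, and $Df_\theta$ is $M$-Lipschitz. So $f_\theta\in\cF$ for small $\eps$. The product $|x|\phi(x)$ is largest at $|x|^2=2\ell^2/3$, which gives
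\begin{equation}\label{eq:profile}
|x|^2\phi(x)^2\leq\tfrac8{27}\ell^2 .
\end{equation}
The noise-free trajectory stays in $|x|\leq a$, where $\phi=1-O(a)$. Since $\beta=O(a^{1/2})$, it ends at $\bar\chi\theta+O(a^{3/2})$. Hence $\hat\theta=Z/\bar\chi$ satisfies, uniformly in $\theta$,
\begin{equation}\label{eq:risk}
\bbE_\theta|\hat\theta-\theta|^2\leq(1+o(1))\,\eps^2/(1-2\eta)^2 .
\end{equation}

\noindent{\bf Accuracy requires information:}
Let
\[
I=\frac1{\sigma^2}\sum_i\int_0^1\chi^2\phi(X_i)^2dt,\qquad
S=\frac1{\sigma^2}\sum_i\int_0^1\chi\phi(X_i)\,(dX_i+\beta X_idt-u_idt).
\]
By Girsanov's theorem, the law of the seed and the trajectories under $f_\theta$ has density $p_\theta=\exp(\scal\theta S-\frac12|\theta|^2I)$ with respect to their law under $f_0$. Under $f_\theta$ the score $S-I\theta$ equals $\sigma^{-1}\sum_i\int\chi\phi(X_i)dB_i$, which has mean zero and mean square $d\,\bbE_\theta I$.

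Let the prior density $\pi$ be the square of the normalized first Dirichlet eigenfunction of the ball $|\theta|\leq a$. It vanishes on the boundary, and $\int|\nabla\pi|^2/\pi=4j^2/a^2$. Integration by parts gives $\bbE_0\int\scal{\hat\theta-\theta}{\nabla_\theta(p_\theta\pi)}d\theta=d$. The Cauchy--Schwarz inequality then yields the van Trees bound
\begin{equation}\label{eq:vt}
d^2\leq\sup_\theta\bbE_\theta|\hat\theta-\theta|^2\cdot\Bigl(d\,\sup_\theta\bbE_\theta I+\frac{4j^2}{a^2}\Bigr).
\end{equation}

\noindent{\bf Information requires energy:}
We apply Lemma~\ref{lem:occ} with the free dynamics $-\beta x$, the inputs $u_i+\chi\phi(X_i)\theta$, and
\[
U=\alpha\chi^2\phi^2,\qquad \alpha=(1-\eta)\,\frac{\sigma^2(d-2)^2}{8}\cdot\frac{27}{8\ell^2}.
\]
We claim that $\Gamma\leq C$ for small $\eps$. A free unit started from $x$ at time $t$ can be written as $\xi_{t+\tau}=e^{-\beta\tau}(x+\sigma B_{T(\tau)})$ with $T(\tau)=(e^{2\beta\tau}-1)/2\beta$. Since $T'\geq1$ and $\phi$ is radially nonincreasing,
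\[
\int_t^1U(\tau,\xi_\tau)\,d\tau\leq\int_0^\infty U_1(x+\sigma B_\tau)\,d\tau,\qquad U_1(y)=\alpha\phi(e^{-\beta}y)^2 .
\]
For small $\eps$ the function $U_1$ is supported in $|y|\leq3\ell$. Let $q(y)=\kappa^2\ell^2+|y|^2$ and $V_0=q^{-(d-2)/4}$, with $\kappa>0$ to be chosen. Direct differentiation gives
\[
-\frac{\Delta V_0}{V_0}=\frac{d-2}{2q}\Bigl(d-\frac{d+2}2\cdot\frac{|y|^2}q\Bigr)\geq\frac{(d-2)^2}{4q}.
\]
By \eqref{eq:profile}, $qU_1\leq\alpha\ell^2(\frac8{27}e^{2\beta}+\kappa^2)$. We can therefore fix $\kappa$, depending only on $\eta$, so that $(1+\kappa)qU_1\leq\sigma^2(d-2)^2/8$ for all small $\eps$. Put $V=V_0+\kappa\min_{|y|\leq3\ell}V_0$. On the support of $U_1$ we have $V\leq(1+\kappa)V_0$, and so $\frac{\sigma^2}2\Delta V+U_1V\leq0$ everywhere. Thus $e^{\int_0^\tau U_1}V(x+\sigma B_\tau)$ is a positive supermartingale, and $\Gamma\leq\sup V/\inf V$. This ratio does not depend on $\ell$, which proves the claim.

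Since $\chi$ vanishes on $[0,\eta]$, Lemma~\ref{lem:ball} gives $\bbE_{0,x}\int U\leq C\alpha\ell^d$. We also have $|u_i+\chi\phi\theta|^2\leq(1+\eta)|u_i|^2+(1+\eta^{-1})a^2\chi^2\phi^2$. Lemma~\ref{lem:occ} now reads
\[
\alpha\sigma^2\,\bbE_\theta I\leq\frac{(1+\eta)\cE}{2\sigma^2}+Ca^2\,\bbE_\theta I+C\alpha n\ell^d .
\]
The variable $I$ is bounded, $a^2=o(\alpha)$, and $n\ell^d=o(\eps^{-2})$ by hypothesis. Substituting $\ell^2=a/M$,
\begin{equation}\label{eq:info}
\bbE_\theta I\leq(1+o(1))\,\frac{1+\eta}{1-\eta}\cdot\frac{32\,a\,\cE}{27M\sigma^6(d-2)^2}+o(\eps^{-2}).
\end{equation}

\noindent{\bf Conclusion:}
Insert \eqref{eq:risk} and \eqref{eq:info} into \eqref{eq:vt}. Our choice of $a$ makes $4j^2/(d^2a^2)=1/(3\eps^2)$, so
\[
\frac{(1-2\eta)^2-\frac13-o(1)}{\eps^2}\leq(1+o(1))\,\frac{1+\eta}{1-\eta}\cdot\frac{64\sqrt3\,j\,\eps\,\cE}{27M\sigma^6d^2(d-2)^2}.
\]
The error terms do not depend on the mechanism. Letting $\eps\to0$ and then $\eta\to0$,
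\[
\liminf_{\eps\to0}\ \eps^3\cE^*\geq\frac{3\sqrt3}{32}\cdot\frac{M\sigma^6d^2(d-2)^2}{j}=\gamma_d\,\frac{3\sqrt3}{16}M\nu^3 .
\]

\subsection{Lower Bounds in Every Dimension: Proof of Theorem~\ref{thm:force}}
\noindent{\bf The assembly:}
Fix a non-zero smooth $\chi:[0,1]\to[0,1]$ which vanishes for $t\leq\max(\frac12,1-\frac1{3K})$. Fix a smooth $\phi:\bbR^d\to[0,1]$ which equals one for $|x|\leq\frac12$ and zero for $|x|\geq1$. With $e_1$ the first coordinate vector, put
\[
g(t,x)=a\,\chi(t)\,\phi\bigl((x-x^f_t)/h\bigr)e_1,\qquad a=10\eps\Big/\!\int\chi,\qquad h=C\eps^{1/s}.
\]
For $C$ large and $\eps$ small, the margin ensures that $f+g\in\cF$, and $4a\leq h$. The difference $\Delta=x^{f+g}-x^f$ solves $\dot\Delta=A\Delta+a\chi\phi(\Delta/h)e_1$ with $\nor A\leq K$. The propagator bound in the proof of Lemma~\ref{lem:ball} shows first that $|\Delta|\leq2a$, so that $\phi(\Delta/h)=1$. It then shows that $|\Delta(1)|\geq\frac a2\int\chi=5\eps$.

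Let $H$ be the relative entropy of $\bbP_f$ with respect to $\bbP_{f+g}$. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsy} states that $\int\min(d\bbP_f,d\bbP_{f+g})\geq\frac12e^{-H}$. Consequently
\[
2\eps^2\geq\bbE_f|Z-x^f_1|^2+\bbE_{f+g}|Z-x^{f+g}_1|^2\geq\tfrac14|\Delta(1)|^2e^{-H},
\]
and $H\geq\log(25/8)>1$. Girsanov's theorem gives $H\leq a^2\bar N/2\sigma^2$, where $\bar N=\bbE_f\int_{1/2}^1N_h\,dt$. Thus $\bar N\geq c\eps^{-2}$, and in particular $r=n\eps^2\geq c$.

\noindent{\bf Its energy:}
For $R\geq h$ let
\[
G(R)=\int_0^{R^2}\min(1,C_0h^d\tau^{-d/2})\,d\tau\leq Ch^2\omega_d(R/h).
\]
Let $U$ equal $1/(2G(R))$ on the set $\{t\geq\frac12,\ |x-x^f_t|\leq h\}$ and zero elsewhere. By Lemma~\ref{lem:ball}, the expected integral of $U$ along a free unit over a time $R^2$ is at most $\frac12$, from any starting time and point. Khasminskii's lemma says that the expected exponential of this integral is then at most $2$. By the Markov property, $\Gamma\leq2^{\lceil R^{-2}\rceil}$. We use the first bound of Lemma~\ref{lem:occ} for $R\leq1$ and the second for $R=1$:
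\begin{equation}\label{eq:two}
\bar N\leq CG(R)\bigl(\cE(f)+nR^{-2}\bigr)\quad(h\leq R\leq1),\qquad
\bar N\leq CG(1)\cE(f)+Cnh^d .
\end{equation}
Take $R=C'rh$ with $C'$ large. Since $\omega_d(x)\leq2x$ for $x\geq1$, we have $G(R)nR^{-2}\leq C\eps^{-2}/C'$. If $R\leq1$, this term can be absorbed into the left side of the first inequality in \eqref{eq:two}. If $R>1$, we use the second inequality, with $G(1)\leq G(R)$, and absorb $Cnh^d$ by the hypothesis on $n$. In both cases
\[
\cE(f)\geq c\eps^{-2}/G(R)\geq c\eps^{-2-2/s}/\omega_d(r).
\]

\subsection{Matching Mechanisms: Proof of Theorem~\ref{thm:trade}}
Theorem~\ref{thm:force} with $f=-Kx/2$ gives (i) and the lower bound in (ii). These persist when the class is enlarged. We now prove the upper bounds using only \eqref{eq:class}.

Put $h=\eps^{1/s}$, $N=\lceil\eps^{-2}\rceil$ and $r=n\eps^2$. It suffices to reach error $C\eps$, since $\eps$ can then be replaced by $\eps/C$. We first show how to read out a well-spread population, and then how to maintain one. A \emph{cell} is a cube of the grid $h\mathbb Z^d$.

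\subsubsection{The readout}
\begin{lemma}\label{lem:read}
There is $J=J(d,s)$ with the following property. Let $\cB_t\subset\{|x|\leq C\}$ be a closed ball, continuous in $t$ and determined by the past of the units. Let $O_t$ be the event that every cell within distance $(J+1)\sqrt d\,h$ of $\cB_t$ contains at least $N$ units. Suppose that, for all $t$ and $f$, the event $G_t=O_t\cap\{x^f_t\in\cB_t\}$ has probability at least $1-C\eps^2$. Then there is an output with error at most $C\eps$.
\end{lemma}
\begin{proof}
Consider the block of $(2J)^d$ cells centered at a grid point, and choose one point $y_Q$ in each cell $Q$. By equivalence of norms, a polynomial $p$ of degree less than $s$ satisfies $\sup|\nabla p|\leq C(d,s)(Jh)^{-1}\sup|p|$ on the block. For $J$ large it follows that $\sup|p|\leq2\max_Q|p(y_Q)|$. (This is the norming set argument of \citealp{JSW}.) By duality, for each $y$ in the block there are weights with $\sum_Qw_Qp(y_Q)=p(y)$ for all such $p$ and $\sum_Qw_Q^2\leq4$. The weights of least norm are polynomials in $y$.

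On $O_t$, make $N$ disjoint choices of one unit per cell, in order of index, and average the resulting weights. Then blend neighboring blocks using the piecewise multilinear partition of unity of the grid. For $y\in\cB_t$ we obtain weights $w_i(t,y)$ which are uniformly Lipschitz in $y$, vanish unless $|X_i-y|\leq Ch$, and satisfy
\[
\sum_iw_ip(X_i)=p(y),\qquad\sum_iw_i^2\leq4/N,\qquad\sum_i|w_i|\leq C .
\]
By Taylor's formula, $\sum_iw_if(t,X_i)=f(t,y)+O(h^s)$. Off $O_t$ set $w_i=0$. Define
\[
dZ_t=\sum_iw_i(t,\hat Z_t)\,(dX_i-u_i\,dt),\qquad Z_0=0,
\]
where $\hat Z_t$ is the point of $\cB_t$ nearest to $Z_t$. This equation has bounded Lipschitz coefficients. Its solution is a single functional of the trajectories for all $f$, because for our finite-energy inputs all the laws are absolutely continuous with respect to driftless motion.

On $G_t$ we have $|\hat Z_t-x^f_t|\leq|Z_t-x^f_t|$, so the drift of $Z_t-x^f_t$ has norm at most $K|Z_t-x^f_t|+Ch^s$. Off $G_t$ it is at most $C$. The martingale part has quadratic variation at most $4\nu/N$. Gronwall's inequality gives $\bbE|Z_1-x^f_1|^2\leq C\eps^2$.
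\end{proof}

\subsubsection{The cloud}
Let $h\leq R\leq1$. We use one of two profiles: either $\psi\equiv2$, or, when $d=2$ and $R^2\leq h$,
\begin{equation}\label{eq:psi}
\psi(y)=2+\frac12\log\frac{R^2+|y|^2}{h^2+|y|^2}.
\end{equation}
Put $\Lambda=\psi(0)$ and $b=\nabla\log\psi$. Both profiles satisfy
\begin{equation}\label{eq:psiprop}
2\leq\psi\leq\Lambda,\qquad|\nabla\psi|\leq\frac{|y|}{h^2+|y|^2},\qquad-\tfrac12\leq\scal yb\leq0,\qquad\Delta\psi\leq\frac2{R^2}.
\end{equation}

\begin{lemma}\label{lem:cloud}
Fix $A\geq1$, and let $z_t$ be a deterministic $C^1$ path with $z_0=0$ and $|\dot z|\leq2Ke^K$. Start a unit $X$ with density proportional to $\psi^2e^{-|y|^2/R^2}$, put $Y=X-z$, and give it the input
\[
u=-(R^{-2}-1)Y+\sigma^2b(Y).
\]
For small $h$, the density $\rho$ of $Y_t$ satisfies $\rho(t,y)\geq cR^{-d}\psi(y)^2$ for all $t\in[0,1]$ and $|y|\leq AR$. Moreover $\bbE\int_0^1|u|^2dt\leq C\Lambda/R^2$.
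\end{lemma}
\begin{proof}
We have $dY=(\sigma^2b+v)dt+\sigma dB$, where $v(t,y)=f(t,z_t+y)-\dot z_t-(R^{-2}-1)y$. This field satisfies
\[
|v|\leq C+\frac{C|y|}{R^2},\qquad\scal yv\leq C|y|+(K+1-R^{-2})|y|^2,\qquad|\dv v|+|\scal v{\nabla\psi}|\leq\frac C{R^2}.
\]
For the profile \eqref{eq:psi}, the last bound uses $R^2\leq h$.

\emph{Moments.} Initially $\bbE|Y|^2\asymp R^2$ and $\bbE|Y|^4\leq CR^4$. By Ito's formula and the bound on $\scal yv$, the upper bounds persist on $[0,1]$. Since $\nu+2\sigma^2\scal yb\geq\sigma^2$, we also have $\frac d{dt}\bbE|Y|^2\geq\frac12\sigma^2-CR^{-2}\bbE|Y|^2$, so the lower bound persists too. The Paley--Zygmund and Markov inequalities give $\bbP(cR\leq|Y_t|\leq CR)\geq c$. On this annulus $\psi\leq C$.

\emph{Density.} The coefficients are continuous in $t$ and have Lipschitz derivatives in $y$, so $\rho$ is a classical solution of the Fokker--Planck equation. In terms of $q_1=\rho/\psi$ and $q_2=\rho/\psi^2$, that equation becomes
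\begin{align*}
\partial_tq_1&=\tfrac{\sigma^2}2\Delta q_1-\scal v{\nabla q_1}-\Bigl(\frac{\sigma^2\Delta\psi}{2\psi}+\dv v+\scal vb\Bigr)q_1,\\
\partial_tq_2&=\tfrac{\sigma^2}2\Delta q_2+\scal{\sigma^2b-v}{\nabla q_2}-\bigl(\dv v+2\scal vb\bigr)q_2 .
\end{align*}
Both expressions in parentheses are at most $C/R^2$. Let $Y^1_\tau$ and $Y^2_\tau$ be diffusions started at $y$, with noise $\sigma$ and with drifts $-v(t-\tau,\cdot)$ and $\sigma^2b-v(t-\tau,\cdot)$ respectively. Then $e^{-C\tau/R^2}q_k(t-\tau,Y^k_\tau)$ is a nonnegative supermartingale on $[0,t]$ for $k=1,2$.

Let $|y|\leq AR$. After space is scaled by $R$ and time by $R^2$, the drift of $Y^1$ is bounded by $C(1+|\cdot|)$. If $t\leq R^2$, then $|Y^1_t|\leq CR$ with probability at least $\frac12$, and the initial condition gives $q_1(t,y)\geq cR^{-d}$. If $t>R^2$, then $Y^1_{R^2}$ has density at least $cR^{-d}$ on the annulus above. (Apply Jensen's inequality to the Girsanov density along a Brownian bridge.) The integral of $q_1(t-R^2,\cdot)$ over the annulus is at least $c$, so again $q_1(t,y)\geq cR^{-d}$. This proves the density bound for constant $\psi$.

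For the profile \eqref{eq:psi}, we now know that $q_2\geq cR^{-2}$ on the circle $|y|=AR$ at all times. The same bound holds on the enclosed disc at time zero. Stop $Y^2$ at the time $T$ when it reaches the circle or $\tau$ reaches $t$. Since $R\leq\sqrt h$ is small, the drift of $|Y^2|^2$ inside the disc is at least $\sigma^2-CR\geq\frac12\sigma^2$. Hence $\bbE T\leq CR^2$. Optional stopping and Jensen's inequality give $q_2(t,y)\geq cR^{-2}e^{-C\bbE T/R^2}\geq cR^{-2}$.

\emph{Energy.} The linear part of $u$ contributes at most $CR^{-2}$. For the other part, let $\Psi=\log\psi+\Lambda/\psi$, so that $0\leq\Psi\leq2\Lambda$. By Ito's formula and \eqref{eq:psiprop}, the drift of $\Psi(Y)$ is
\[
\frac{\sigma^2}2|b|^2-\frac{\Lambda-\psi}{\psi^2}\Bigl(\frac{\sigma^2}2\Delta\psi+\scal v{\nabla\psi}\Bigr)\geq\frac{\sigma^2}2|b|^2-\frac{C\Lambda}{R^2}.
\]
Integrating over $[0,1]$ gives $\bbE\int|b|^2dt\leq C\Lambda/R^2$.
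\end{proof}

\subsubsection{Assembling the mechanism}
\noindent{\bf Case (iii):}
Use Lemma~\ref{lem:cloud} independently for every unit, with $z=0$, $R=1$ and $\psi\equiv2$. Then $u_i=0$. Let $\cB_t=\{|x|\leq e^K\}$. If $n\geq C\eps^{-2}h^{-d}$, each of the $O(h^{-d})$ cells in the definition of $O_t$ has a binomial count with mean at least $2N$. Chernoff's bound gives $\bbP(O_t^c)\leq Ch^{-d}e^{-N/4}\leq\eps^2$, and Lemma~\ref{lem:read} applies.

\noindent{\bf Case (ii):}
Let $C\leq r\leq h^{-d}$. We first locate the trajectory roughly. Form an all-to-all diffusive network of $N$ units with $\lambda_-=1/h$, and let $m_t$ be its mean. By \eqref{eq:fluct} its energy is at most $C\eps^{-2}/h$, and by \eqref{eq:crude} we have $\bbE\sup_t|m_t-x^f_t|\leq Ch$. By Gronwall's inequality, this supremum is a $\sigma e^KN^{-1/2}$-Lipschitz function of the noise in the Cameron--Martin norm. Since $Nh^2\geq h^{-2}$, Gaussian concentration gives a constant $C_1\geq1$ such that
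\[
\bbP\bigl(\sup\nolimits_t|m_t-x^f_t|>C_1h\bigr)\leq e^{-c/h^2}\leq\eps^2 .
\]
Let $z_0=0$ and $\dot z=2Ke^K\,\Pi((m-z)/h)$, where $\Pi$ is the nearest-point projection onto the unit ball. Suppose that $|m-x^f|\leq C_1h$ and $|z-x^f|\geq3C_1h$. Then $z$ moves at full speed, and the component of its velocity towards $x^f$ is at least $Ke^K\geq|\dot x^f|$. Thus, with probability at least $1-\eps^2$, the ball $\cB_t=\{|x-z_t|\leq3C_1h\}$ contains $x^f_t$ at all times.

Now drive a further $n_1=\lceil C_2\eps^{-2}(R/h)^d\Lambda^{-2}\rceil$ units as in Lemma~\ref{lem:cloud}, with independent initial states. Given the first network, the path $z$ is fixed and these units are independent. The cells in the definition of $O_t$ lie within $Ch$ of $z_t$, where $\psi\geq c\Lambda$. For $C_2$ large, each of these cells therefore has mean count at least $2N$. Chernoff's bound and Lemma~\ref{lem:read} give error $C\eps$. The total energy is at most
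\[
C\eps^{-2}\Bigl(\frac1h+\frac{R^{d-2}}{h^d\Lambda}\Bigr).
\]
It remains to choose the parameters:
\begin{itemize}
\item for $d=1$, take $\psi\equiv2$ and $R=crh$;
\item for $d=2$, take the profile \eqref{eq:psi} and $R=\min(c\sqrt r\,h,\sqrt h)$, so that $\Lambda\geq c\log(2+r)$;
\item for $d\geq3$, take $\psi\equiv2$ and $R=h$.
\end{itemize}
With $c$ small and $r\geq C$, we have $h\leq R\leq1$ and $N+n_1\leq n$ in each case. The energy is at most $C\eps^{-2}h^{-2}/\omega_d(r)$, as required.

\subsection{Plain Averaging: Proof of Theorem~\ref{thm:avg}}
For $f=0$ the output is $\Xb(0)+\sigma\overline B(1)$. Hence $n\geq\nu\eps^{-2}$ and $|\bbE\Xb(0)|\leq\eps$.

Next let $g(x)=x_1^2/(1+x_1^2)$. With primes denoting derivatives in $x_1$,
\[
|g'|\leq1,\qquad|x_1g'|\leq2g,\qquad g'^2\leq4g,\qquad g''\geq2-12g .
\]
For a small fixed $\delta>0$, the field $f(x)=\delta(-x+g(x)e_1)$ belongs to $\cF$, and $x^f=0$. Put $\mu(t)=\frac1n\sum_i\bbE g(X_i(t))$. Since the inputs sum to zero, the first coordinate of $\bbE\Xb(1)-e^{-\delta}\bbE\Xb(0)$ equals $\delta\int_0^1e^{-\delta(1-t)}\mu\,dt$. It follows that $\int_0^1\mu\,dt\leq C\eps$. On the other hand, Ito's formula and the Cauchy--Schwarz inequality give
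\[
\dot\mu\geq\sigma^2-C\mu-2\Bigl(\frac\mu n\sum_i\bbE|u_i|^2\Bigr)^{1/2}.
\]
Multiply by $t(1-t)$ and integrate by parts. This yields $\sigma^2/6\leq C\eps+C(\eps\,\cE/n)^{1/2}$, so $\cE\geq cn/\eps$ for small $\eps$.

\begin{thebibliography}{99}
\small
\bibitem[Bickel(1981)]{Bickel} Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\em Ann. Statist.}, 9.
\bibitem[Boffi and Slotine(2020)]{Boffi} Boffi, N. M. and Slotine, J.-J. (2020). A continuous-time analysis of distributed stochastic gradient. {\em Neural Comput.}, 32.
\bibitem[Bou\'e and Dupuis(1998)]{BD} Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. {\em Ann. Probab.}, 26.
\bibitem[Bouvrie and Slotine(2010)]{BS} Bouvrie, J. and Slotine, J.-J. (2010). Synchronization and redundancy: Implications for robustness of neural learning and decision making. arXiv:1010.4517.
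\bibitem[Donoho and Liu(1991)]{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. {\em Ann. Statist.}, 19.
\bibitem[Friedman(2008)]{Fr} Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. {\em Mem. Amer. Math. Soc.}, 195.
\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1.
\bibitem[Jetter et al.(1999)]{JSW} Jetter, K., St\"ockler, J., and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. {\em Math. Comp.}, 68.
\bibitem[Khasminskii(1959)]{Kh} Khasminskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. {\em Theory Probab. Appl.}, 4.
\bibitem[Kori et al.(2012)]{KKM} Kori, H., Kawamura, Y., and Masuda, N. (2012). Structure of cell networks critically determines oscillation regularity. {\em J. Theor. Biol.}, 297.
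\bibitem[Lestas et al.(2010)]{LVP} Lestas, I., Vinnicombe, G., and Paulsson, J. (2010). Fundamental limits on the suppression of molecular fluctuations. {\em Nature}, 467.
\bibitem[Lu\c{c}on and Poquet(2021)]{LP} Lu\c{c}on, E. and Poquet, C. (2021). Periodicity and longtime diffusion for mean field systems in $\bbR^d$. arXiv:2107.02473.
\bibitem[Masuda et al.(2010)]{MKK} Masuda, N., Kawamura, Y., and Kori, H. (2010). Collective fluctuations in networks of noisy components. {\em New J. Phys.}, 12.
\bibitem[Ronellenfitsch et al.(2018)]{RDW} Ronellenfitsch, H., Dunkel, J., and Wilczek, M. (2018). Optimal noise-canceling networks. {\em Phys. Rev. Lett.}, 121.
\bibitem[Stone(1980)]{Stone} Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. {\em Ann. Statist.}, 8.
\bibitem[Tabareau et al.(2010)]{TSP} Tabareau, N., Slotine, J.-J., and Pham, Q.-C. (2010). How synchronization protects from noise. {\em PLoS Comput. Biol.}, 6.
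\bibitem[Todorov(2009)]{Todorov} Todorov, E. (2009). Efficient computation of optimal actions. {\em Proc. Natl. Acad. Sci. USA}, 106.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\bibitem[von Neumann(1956)]{vN} von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In {\em Automata Studies}. Princeton University Press.
\bibitem[Zlokapa et al.(2022)]{Zlokapa} Zlokapa, A., Tan, A. K., Martyn, J. M., Fiete, I. R., Tegmark, M., and Chuang, I. L. (2022). Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.
\end{thebibliography}

\end{document}
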